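# Active Human Feedback Collection by Context Selection Alone: What Is a Regret Bound Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

In active contextual dueling bandits, the data collector may control the contexts while an existing bandit algorithm chooses the arms. Suppose this algorithm has regret $R$ over $T$ rounds. We determine, up to logarithmic factors, how small context selection can make the sub-optimality gap in the worst context. With $N$ contexts and $d$ features, there are three regimes. If only a bound on expected regret is known, the optimal gap in high dimension is $NR/T$, so nothing beats round-robin. If the algorithm itself is known, the optimal gap is $d^2R/T$, however many contexts there are. If the regret bound fails with probability exponentially small in $d$, the optimal gap is $dR/T$, and one context selection strategy achieves it for all such algorithms. The upper bounds depend only on an effective dimension, so they also cover neural tangent features.

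## 1 Introduction

A system that learns from human comparisons often has a dueling bandit algorithm already in place, deciding which two responses to show. Whoever collects the data may be free to choose the prompts but not to alter this algorithm.

The `Neural-ADB` algorithm of Verma et al. (2025) has this architecture. It picks contexts actively, hands each one to a regret-minimizing arm selection rule, and aims at a policy that is good in every context. Its authors remark that other dueling bandit algorithms could be plugged in once the confidence bounds are redone. In general, however, such algorithms share only a regret bound. We therefore ask:

***If an arbitrary low-regret rule chooses the arms, how small can context selection alone make the worst sub-optimality gap?***

Known guarantees for the worst context design the two selection steps together (Li et al., 2023; Mehta et al., 2023; Das et al., 2024). For an arbitrary rule, online-to-batch conversion controls the average gap, and passing to the worst context costs a factor $N$.

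The difficulty is that a low-regret rule only has to check its own choices, which can produce very little information. On the other hand, its guarantee holds for *every* reward function. If it keeps playing arms that some plausible reward function considers bad, it must gather evidence against that function. We measure how much evidence can be forced out of it.

Our contributions are as follows.

- We propose `Steer-ADB`, which holds each selected context fixed for a block of rounds. Its two variants replace the factor $N$ by roughly the effective dimension and its square (Theorems 1 and 2).
- We show that the optimal factor for a known rule is $\tilde\Theta\big(d+d^2/\log(e/\delta)\big)$, where $\delta$ is the confidence parameter of the regret bound (Theorem 3).
- We show that, for an unknown rule, the factor $N$ is unavoidable until $\log(e/\delta)$ reaches about $d$ (Theorem 4).
- We show that the maximum-uncertainty context selection of `Neural-ADB` leaves a gap of order $1/\sqrt R$ on a two-context instance, with every arm selection rule of regret $R$ (Proposition 1).

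For rules with the minimax regret $R=\tilde\Theta(d\sqrt T)$, the rates are as follows.

| What the data collector has | Optimal gap, up to logarithms |
|---|---|
| A bound on expected regret only | $Nd/\sqrt T$ |
| That bound and a description of the rule | $d^3/\sqrt T$ |
| A regret bound with failure probability $e^{-\tilde\Theta(d)}$ | $d^2/\sqrt T$ |
| Control of the arms (Das et al., 2024) | $d/\sqrt T$ |

## 2 Problem Setting

**Rewards and preferences.** Let $\mathcal C$ be a set of $N$ contexts, $\mathcal A$ a finite set of arms, and $\phi:\mathcal C\times\mathcal A\to\mathbb R^d$ a known feature map. The reward is $\langle\theta,\phi(c,a)\rangle$ for an unknown $\theta$ in the unit ball $\Theta$. Taking $\phi$ to be the scaled gradient of a network at initialization gives the linearized model used to analyze `Neural-ADB`.

Let $\mathcal Z$ be the set of differences $\phi(c,a)-\phi(c,b)$. We assume that they have norm at most one, so the curvature of the sigmoid $\mu$ enters only through absolute constants.

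**Protocol.** There are $T\ge100$ rounds. In round $t$, a *selector* chooses $c_t$, and then an *arm rule* chooses $(a_{t,1},a_{t,2})$. Both see the history and may randomize. The label is $y_t\sim\mathrm{Bernoulli}(\mu(\langle\theta,z_t\rangle))$, where $z_t=\phi(c_t,a_{t,1})-\phi(c_t,a_{t,2})$. At the end, the selector returns a policy $\pi$ that maps contexts to distributions over arms.

We allow $a_{t,1}=a_{t,2}$. If this is forbidden, our lower bounds still hold after duplicating each arm.

**Performance measures.** Let $\Delta_\theta(c,a)=\max_b\langle\theta,\phi(c,b)-\phi(c,a)\rangle\in[0,1]$, extended linearly to distributions over arms. The worst sub-optimality gap and the regret are
$$\Delta_\theta(\pi)=\max_c\Delta_\theta(c,\pi(c)),\qquad \mathfrak R_t(\theta)=\sum_{s\le t}\frac{\Delta_\theta(c_s,a_{s,1})+\Delta_\theta(c_s,a_{s,2})}{2}.$$

**Definition 1.** Let $\sqrt T\le R\le T$ and $0<\delta\le1$. An arm rule is an *$(R,\delta)$-rule* if $\mathbb E_\theta(\mathfrak R_T(\theta)-R)_+\le\delta R$ for every $\theta\in\Theta$ and every selector.

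This covers both usual guarantees against adaptive contexts. Expected regret at most $R$ gives $\delta=1$, and regret at most $R$ with probability $1-\delta/T$ gives an $(R,\delta)$-rule. Conversely, an $(R,\delta)$-rule has $\mathbb E\,\mathfrak R_T\le2R$ and $\mathbb P(\mathfrak R_T>2R)\le\delta$.

**Notation.** Write $L=\log(e/\delta)$, $\ell=L+\log T$, and $V_t=I+\sum_{s\le t}z_sz_s^\top$. We use the worst-case effective dimension
$$\tilde d=\max\Big\{\log T,\ \max_{z_1,\dots,z_T\in\mathcal Z}\log\det V_T\Big\}\le d\log(1+T).$$
The letters $C,C_0,C_1$ denote large absolute constants, and $\gamma,\gamma_1,\gamma_2$ small positive ones.

## 3 Algorithm for Steering an Arm Selection Rule

### 3.1 Reward function estimation

Let $\hat\theta_t$ maximize the likelihood over $\Theta$, and let $\beta=110\tilde d$. Define
$$B_1(\theta')=1-\|\theta'\|^2,\qquad B_2(\theta')=1-\|\theta'-\hat\theta_t\|_{V_t}^2/\beta.$$
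The confidence set is $\mathcal E_t=\{B_1\ge0,\ B_2\ge0\}$. Our estimate $\bar\theta_t$ is its analytic center, the maximizer of $B_1B_2$ over $\mathcal E_t$.

**Lemma 1.** (a) With probability at least $1-1/T$, we have $\theta\in\mathcal E_t$ for all $t\le T$. (b) If $\bar\theta_t+v\in\mathcal E_t$, then $\bar\theta_t-v/2\in\mathcal E_t$.

### 3.2 `Steer-ADB`

The algorithm uses $M$ blocks of $n=\lfloor T/M\rfloor$ rounds and presents a single context throughout each block. If $M>T$, the bounds below exceed one and any policy will do. We write $\mathcal E,\bar\theta,V$ for the values at the start of the current block.

**UCB-based context selection.** Take $M=\lfloor\tilde d\rfloor+1$. In block $k$, let $\pi_k$ be the greedy policy of $\bar\theta$, and present a context attaining
$$U_k=\max_{c}\max_{\theta'\in\mathcal E}\Delta_{\theta'}(c,\pi_k(c)).$$
At the end, return the $\pi_k$ with the smallest $U_k$.

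**Posterior-based context selection.** This variant takes a finitely supported prior $\rho_0$ on $\Theta$. Set $D_0=L/\log T$, $M=2\lceil\tilde d(1+4\beta/D_0)\rceil$, and $\eta=R/n$. At the start of each block, with current posterior $\rho$, solve
$$W=\min_\pi\sum_{\theta'}\rho(\theta')\big(\Delta_{\theta'}(\pi)-\eta\big)_+=\max_q\sum_cW_c,$$
$$W_c=\min_a\sum_{\theta'}\rho(\theta')\,q(c\mid\theta')\big(\Delta_{\theta'}(c,a)-\eta\big).\tag{1}$$
Here $q\ge0$ and $\sum_cq(c\mid\theta')\le1$. The two expressions for $W$ agree by the minimax theorem. An optimal $q$ has all $W_c\ge0$, since otherwise we could set $q(c\mid\cdot)=0$.

If $W\le100\eta$, stop and return the minimizing policy. Otherwise present context $c$ with probability $W_c/W$. If all $M$ blocks are used, return any policy.

### 3.3 Theoretical Results

**Theorem 1 (UCB).** Suppose $L\ge1600\tilde d$. For every $(R,\delta)$-rule and every $\theta\in\Theta$, with probability at least $1-2/T$, the UCB-based variant returns a deterministic policy with
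$$\Delta_\theta(\pi)\le C\,\tilde d\,\frac RT.$$

**Proof sketch.** If $U_k$ is large, Lemma 1(b) gives two plausible parameters for which no mixture of arms is good simultaneously. The rule then incurs large regret under one of them. A change of measure shows that it can do so only while refuting that parameter, which raises $\log\det V$ by one. All full proofs are in Appendix A.

This variant needs neither $R$ nor any description of the rule. The next result covers every $\delta$, including bounds that hold only in expectation.

**Theorem 2 (Posterior).** Let
$$\varepsilon_T=C\,\tilde d\,\Big(1+\frac{\tilde d\log T}{L}\Big)\frac RT.$$
(a) For every $(R,\delta)$-rule, if $\theta\sim\rho_0$, the posterior-based variant achieves $\Delta_\theta(\pi)\le\varepsilon_T$ with probability at least $0.79$.

(b) For every $(R,\delta)$-rule, there is a selector that, for every $\theta\in\Theta$, achieves $\Delta_\theta(\pi)\le\varepsilon_T$ with probability at least $3/4$.

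**Proof sketch.** A union bound over alternative parameters is now too expensive. Instead, we compare each block with the behavior of an adversary who knows the parameter $\theta'$ and draws the context from $q(\cdot\mid\theta')$. The rule must protect itself against this adversary, and it cannot see who supplied the context. So it must test the alternatives that make the context difficult.

In both theorems the rule runs unmodified and keeps its regret guarantee.

### 3.4 Comparison with maximum-uncertainty context selection

`Neural-ADB` selects the context that maximizes $\max_{a,b}\|\phi(c,a)-\phi(c,b)\|_{V_{t-1}^{-1}}$. The maximizing pair may be one that a low-regret rule declines to play.

**Proposition 1.** There is an instance with $N=d=2$ on which this context selection, combined with any $(R,\delta)$-rule and any choice of final policy, has $\Delta_\theta(\pi)\ge1/(12\sqrt R)$ with probability at least $3/8$ for some $\theta$.

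For $R=\tilde O(\sqrt T)$ this gap is $\tilde\Omega(T^{-1/4})$, whereas Theorem 2 gives $\tilde O(T^{-1/2})$.

The faster rate stated by Verma et al. (2025) rests on their Theorem 1, whose proof uses the upper bound $\mathbb E[z_sz_s^\top]\preceq\Sigma_{\max}$ as a lower bound. That theorem fails for $z_s\equiv e_1$, $\Sigma_{\max}=I$ and $z=e_2$, and we do not use it.

## 4 Lower Bounds

The lower bounds hold even for rules with nearly minimax regret. Let $R_0=C_0\sqrt{Td(d+L)}\,\log T$.

**Theorem 3 (Known rule).** Let $d\ge3$ and $R_0\le R\le T$. There are an instance with at most three arms and an $(R,\delta)$-rule such that every selector, for some $\theta$, has with probability at least $1/3$
$$\Delta_\theta(\pi)\ge\gamma\min\Big\{1,\ \Big(d+\frac{d^2}{\ell}\Big)\frac RT\Big\}.$$

Thus Theorems 1 and 2 are optimal up to factors of $\log T$. The rule behind the $d^2$ term plays a default arm and audits a small random fraction of the rounds. Its audits suffice to detect large regret, but not to locate the rare contexts where the default is wrong.

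Our last result shows that the selector in Theorem 2(b) must depend on the rule. The baseline is round-robin: present each context $\lfloor T/N\rfloor$ times and return the empirical distribution of the arms played there. For $N\le T$, its expected gap is at most $\mathbb E\,\mathfrak R_T/\lfloor T/N\rfloor\le4NR/T$.

**Theorem 4 (Unknown rule).** Let $\ell\log T\le\gamma d$, $\max\{R_0,d^4\}\le R\le T$, and $2\le N\le T$. There is an instance with $N$ contexts and $O(d^2)$ arms with the following property. For every selector, there are an $(R,\delta)$-rule and a $\theta$ such that, with probability at least $1/3$,
$$\Delta_\theta(\pi)\ge\gamma\min\Big\{\frac1{\sqrt d},\ \frac{NR}{T}\Big\}.$$

Here the rule starts from a guess of $\theta$ and verifies it along $O(\ell)$ random directions. This protects its regret but tells the selector almost nothing when $\ell\ll d$. Together, Theorems 1 and 4 place the threshold for steering an unknown rule at $L\approx d$, up to logarithmic factors.

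## 5 Related Work

**Active context selection.** Li et al. (2023), Mehta et al. (2023) and Das et al. (2024) bound the gap uniformly over contexts, and Das et al. prove the lower bound $\Omega(d/\sqrt T)$. Our UCB-based score is in the spirit of the confidence-width score of Li et al. Zhao and Jun (2026) and Brunskill et al. (2026) give instance-dependent guarantees for related objectives. In all these works the learner also controls the arms.

**Learning from a low-regret algorithm.** The closest general conversion is online-to-batch (Cesa-Bianchi et al., 2004), which gives the round-robin bound. Bubeck et al. (2011) show that low cumulative regret limits pure exploration. Guo et al. (2022) and Petriconi et al. (2026) infer rewards or internal estimates by passively watching a bandit learner. The $1/\sqrt R$ barrier in Proposition 1 has the same origin as the estimation barrier of Guo et al. Dennis et al. (2020) choose environments for a learner so that it attains minimax regret at equilibrium. We know of no earlier rates for steering an arbitrary low-regret rule.

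**Techniques.** We use the change of measure of Lai and Robbins (1985) to prove upper bounds, together with the determinant counting of Abbasi-Yadkori et al. (2011). Pairing posterior samples with confidence sets follows Russo and Van Roy (2014). Lemma 1(b) is a standard property of analytic centers. The lower bounds use the most-informative-pair rule of Saha (2021) and the construction of experts from update times of Ben-David et al. (2009). That verification can be cheaper than learning is the theme of Goldwasser et al. (2021).

## 6 Conclusion

Context selection converts regret $R$ into a worst-context gap of $R/T$ times a factor of $N$, $d^2$ or $d$. Which factor applies depends on whether the rule is known and on the confidence of its guarantee.

Two questions remain open. First, the selector of Theorem 2 is not claimed to be computationally efficient, and it returns a randomized policy. Second, the $d^2$ lower bound uses exponentially many contexts, so the exact dependence on $N$ for a known rule is undetermined.

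## A Leftover Proofs

**Fact 1.** Items 1–3 are Lemmas 12 and 11 and Theorem 1 of Abbasi-Yadkori et al. (2011). The others are elementary.

1. If $V'\succeq V\succ0$ and $v\neq0$, then $\det V'/\det V\ge\|v\|_{V'}^2/\|v\|_V^2$.
2. $\sum_{t\le T}\|z_t\|_{V_{t-1}^{-1}}^2\le2\log\det V_T$.
3. Let $S_t=\sum_{s\le t}(y_s-\mu(\langle\theta,z_s\rangle))z_s$. With probability at least $1-\zeta$, we have $\|S_t\|_{V_t^{-1}}^2\le\frac14(\tilde d+2\log(1/\zeta))$ for all $t\le T$.
4. We have $\dot\mu\le1/4$ everywhere and $\dot\mu\ge1/6$ on $[-1,1]$. The KL divergence between labels with reward differences $u$ and $u'$ is at most $(u-u')^2/8$.
5. By Hoeffding's inequality, $O(\ell/x^2)$ duels estimate a reward difference to within $x\le1$, with failure probability at most $e^{-2\ell}$.

### A.1 Proof of Lemma 1 and two auxiliary lemmas

*Proof of Lemma 1.* (a) Let $v=\hat\theta_t-\theta$. A second-order expansion of the log-likelihood gives $\frac1{12}\sum_{s\le t}\langle v,z_s\rangle^2\le\langle S_t,v\rangle$. Hence $\|v\|_{V_t}^2\le4+12\|S_t\|_{V_t^{-1}}\|v\|_{V_t}$, so $\|v\|_{V_t}^2\le8+144\|S_t\|^2_{V_t^{-1}}$. With probability at least $1-\zeta$, for all $t$,
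$$\|\hat\theta_t-\theta\|_{V_t}^2\le\beta_\zeta:=8+36\big(\tilde d+2\log(1/\zeta)\big).\tag{2}$$
Finally, $\beta_{1/T}\le\beta$.

(b) Both $B_i$ are positive at $\bar\theta_t$. Write $B_i(\bar\theta_t+sv)/B_i(\bar\theta_t)=1+a_is-b_is^2$, where $b_i\ge0$. Stationarity gives $a_1+a_2=0$, and $s=1$ gives $b_i\le1+a_i$. So $|a_i|\le1$ and $b_i\le2$, and both ratios are nonnegative at $s=-1/2$. ∎

**Lemma 2.** Let $\omega=\sqrt{6\tilde d/T}$. There is a set $\mathcal N\subset\Theta$ with $|\mathcal N|\le e^{3\tilde d}$ such that every $\theta'\in\Theta$ has a $\theta''\in\mathcal N$ with $\max_{z\in\mathcal Z}|\langle\theta'-\theta'',z\rangle|\le\omega$.

*Proof.* Choose $z_1,\dots,z_T$ greedily to maximize $\|z_t\|_{V_{t-1}^{-1}}$, and call the final matrix $G$. Fact 1.2 gives $\max_z\|z\|^2_{G^{-1}}\le2\tilde d/T$.

Let $E$ be the span of the eigenvectors of $G$ with eigenvalue at least $2$, so $\dim E\le\tilde d/\log2$. Let $\mathcal N$ be a maximal subset of $\Theta\cap E$ with pairwise $G$-distances above $1$. The $G$-balls in $E$ of radius $1/2$ around its points are disjoint and lie in the Euclidean ball of radius $3/2$. Hence $|\mathcal N|\le3^{\dim E}\sqrt{\det G}\le e^{3\tilde d}$.

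Splitting $\theta'$ along $E$ and $E^\perp$ gives a $\theta''$ with $\|\theta'-\theta''\|_G^2\le1+2$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 3.** Condition on a history, and fix a window consisting of a given number of subsequent rounds. Let $X\in[0,1]$ be a function of the window's transcript, and let $D=\sum_t\langle\theta-\theta',z_t\rangle^2$, summed over the window. For all $s,\lambda,x>0$,
$$\mathbb E_\theta\big[X\mathbf 1\{D\le x\}\big]\le e^s\,\mathbb E_{\theta'}X+\exp\big(-\lambda s+\lambda(\lambda+1)x/8\big).$$

*Proof.* Let $\Lambda$ be the likelihood ratio of $\theta$ to $\theta'$ on the window. The event $\{\Lambda\le e^s\}$ contributes at most the first term.

Let $\psi(u)=\log(1+e^u)$, so $\psi''\le1/4$. In a round with reward differences $u$ under $\theta$ and $u'$ under $\theta'$, the $\lambda$-th moment of the ratio under $\theta$ is
$$\exp\big(\psi(u+\lambda(u-u'))-(1+\lambda)\psi(u)+\lambda\psi(u')\big)\le e^{\lambda(\lambda+1)(u-u')^2/8}.$$
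Thus $\mathbb E_\theta[\Lambda^\lambda e^{-\lambda(\lambda+1)D/8}]\le1$. Markov's inequality bounds $\mathbb P_\theta(\Lambda>e^s,\ D\le x)$ by the second term. ∎

### A.2 Proof of Theorems 1 and 2

Let $\hat p$ be the empirical distribution of the $2n$ arms played in a block with context $c$. The regret of that block under any $\theta'$ is $n\Delta_{\theta'}(c,\hat p)$.

*Proof of Theorem 1.* Fix $\theta''\in\mathcal N$ and $t\le T$. Apply Lemma 3 to the first $t$ rounds, with $X=\mathbf 1\{\mathfrak R_t(\theta'')>2R\}$, $s=L/2$, $\lambda=1$ and $x=L$. Since $\mathbb E_{\theta''}X\le\delta=e^{1-L}$, the bound is at most $4e^{-L/4}$. By a union bound, with probability at least $1-1/T$, for all $t$ and all $\theta''\in\mathcal N$,
$$\mathfrak R_t(\theta'')>2R\ \Longrightarrow\ \sum_{s\le t}\langle\theta-\theta'',z_s\rangle^2>L.\tag{3}$$
Assume (3) and the event of Lemma 1(a).

Let $\eta'=2R/n+\omega$. Suppose a block has $U_k>3\eta'$, attained at $(c,\theta^+)$. By Lemma 1(b), $\theta^-=(3\bar\theta-\theta^+)/2$ lies in $\mathcal E$. Write $\hat a=\pi_k(c)$. Because $\hat a$ is greedy for $\bar\theta$, every arm $a$ satisfies
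$$\Delta_{\theta^+}(c,a)+2\Delta_{\theta^-}(c,a)\ge\Delta_{\theta^+}(c,\hat a)+3\langle\bar\theta,\phi(c,\hat a)-\phi(c,a)\rangle>3\eta'.$$
So some $\theta'\in\{\theta^+,\theta^-\}$ has $\Delta_{\theta'}(c,\hat p)>\eta'$. Its neighbor $\theta''\in\mathcal N$ then has $\mathfrak R_t(\theta'')>2R$, where $t$ is the last round of the block. By (3),
$$\|\theta-\theta'\|_{V_t}^2\ge(\sqrt L-\omega\sqrt T)^2\ge1369\,\tilde d.$$
At the start of the block, $\|\theta-\theta'\|_V^2\le4\beta=440\tilde d$. By Fact 1.1, the block raises $\log\det V$ by more than one.

Since $M>\tilde d$, some block has $U_k\le3\eta'$. Also $\Delta_\theta(\pi_k)\le U_k$ for every $k$. Finally, $3\eta'\le C\tilde dR/T$ because $R\ge\sqrt T$. ∎

*Proof of Theorem 2.* (a) Call a block *quiet* if $\sum_t\langle\theta'-\theta''\!,z_t\rangle^2\le D_0$ for all $\theta',\theta''\in\mathcal E$, where the sum is over the block. Any other block multiplies $\det V$ by at least $1+D_0/(4\beta)$. Since $\log(1+x)\ge x/(1+x)$, at most $M/2$ blocks are not quiet.

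Let $Q_k$ be the event that block $k$ is run, that $\theta\in\mathcal E$ at its start, and that it is quiet. We show that $\mathbb P(Q_k)\le1/20$.

Fix a history $h$ after which block $k$ is run, with its posterior $\rho$ and optimal $q$. Define
$$X_{\theta'}=\big(\Delta_{\theta'}(c,\hat p)-\eta\big)_+,\qquad r(h)=\sum_{\theta',c}\rho(\theta')\,q(c\mid\theta')\,\mathbb E_{\theta'}[X_{\theta'}\mid h,c].$$
Set $r=0$ if the block is not run.

For each $\theta'$, consider the selector that follows our algorithm for $k-1$ blocks and then holds a context drawn from $q(\cdot\mid\theta')$. It acts arbitrarily in all remaining cases. Under this selector $nX_{\theta'}\le(\mathfrak R_T(\theta')-R)_+$, so Definition 1 gives
$$\sum_h\mathbb P_{\theta'}(h)\sum_cq(c\mid\theta')\,\mathbb E_{\theta'}[X_{\theta'}\mid h,c]\le\delta\eta.$$
Average over the prior and use $\rho_0(\theta')\mathbb P_{\theta'}(h)=\mathbb P(h)\rho(\theta')$. This yields
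$$\mathbb E\,r(h)\le\delta\eta.\tag{4}$$

Return to the actual run. Whatever $\hat p$ is, (1) implies $W_c\le\sum_{\theta'}\rho(\theta')q(c\mid\theta')X_{\theta'}$. For $\theta,\theta'\in\mathcal E$, Lemma 3 with $s=L$, $\lambda=2\log T$ and $x=D_0$ gives
$$\mathbb E_\theta[X_{\theta'}\mathbf 1\{\text{quiet}\}\mid h,c]\le e^L\,\mathbb E_{\theta'}[X_{\theta'}\mid h,c]+1/T.$$
For $\theta'\notin\mathcal E$, use $X_{\theta'}\le1$. Summing over $c$ and $\theta'$, we get for every $\theta\in\mathcal E$
$$W\,\mathbb P_\theta(\text{quiet}\mid h)=\sum_cW_c\,\mathbb P_\theta(\text{quiet}\mid h,c)\le e^Lr(h)+\frac1T+\rho(\Theta\setminus\mathcal E).$$
Here $W>100\eta$. Taking expectations and using (4) and Lemma 1(a),
$$100\eta\,\mathbb P(Q_k)\le e\eta+2/T\le5\eta.$$

If the algorithm never stops and the event of Lemma 1(a) holds, then at least $M/2$ of the events $Q_k$ occur. By Markov's inequality, it therefore fails to stop with probability at most $0.1+1/T\le0.11$. When it stops, $W\le100\eta$, so the posterior probability of $\Delta_\theta(\pi)>1001\eta$ is at most $0.1$. Since $\eta\le2MR/T$, part (a) follows.

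(b) Fix the rule and a finite Euclidean $1/(25T)$-net $\Theta_0$ of $\Theta$. Each selector has a vector of success probabilities in $[0,1]^{\Theta_0}$, and these vectors form a convex set. By (a), for every prior on $\Theta_0$ some vector has average at least $0.79$. By the minimax theorem, some selector succeeds with probability at least $0.78$ at every point of $\Theta_0$.

Moving to the nearest net point changes the law of the transcript by at most $0.01$ in total variation. It changes every gap by at most $1/T$, which is absorbed into $C$. ∎

### A.3 Proof of Proposition 1

In context $c\in\{1,2\}$, let the two arms have features $e_c$ and $0$. Let $\theta^\pm=(1/2,\pm\varepsilon)$ with $\varepsilon=1/(6\sqrt R)$. Let $n_c$ count the duels between different arms in context $c$.

Whatever multiple of $I$ is used for regularization, context 2 is selected only when $n_2\le n_1$. So $n_2\le n_1+1$ throughout. Each duel counted by $n_1$ has regret $1/4$, so $\mathbb E\,n_2\le8R+1$.

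The two transcript laws thus have KL divergence at most $(8R+1)\varepsilon^2/2\le1/8$, and total variation distance at most $1/4$. No policy has gap below $\varepsilon/2$ under both parameters, so under one of them the failure probability is at least $3/8$. ∎

### A.4 Proof of Theorems 3 and 4

We choose $C_0$ after all other constants. The assumption $R_0\le R\le T$ gives
$$R\ge R^2/T\ge C_0^2\,d\,\ell.\tag{5}$$

**The fallback rule.** Use the confidence set (2) with $\zeta=e^{-\ell}$. Among the arms that are optimal for some parameter in this set, play the pair with the largest $\|z\|_{V_{t-1}^{-1}}$.

Suppose (2) holds. If $a$ is optimal for $\theta'$ in the set and $a^\star$ is optimal for $\theta$, then
$$\Delta_\theta(c_t,a)\le\langle\theta-\theta',\phi(c_t,a^\star)-\phi(c_t,a)\rangle\le2\sqrt{\beta_\zeta}\,\|z_t\|_{V_{t-1}^{-1}}.$$
By Fact 1.2, the regret is at most $2(2\beta_\zeta\tilde dT)^{1/2}\le R/2$ with probability at least $1-e^{-\ell}$.

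Each rule below follows a routine until it raises an *alarm*, and then starts the fallback rule afresh. Call a routine *safe* if, for every $\theta$ and every selector, its regret up to the alarm exceeds $R/2$ with probability at most $e^{-\ell}$. Since $2e^{-\ell}\le\delta/T$, a safe routine yields an $(R,\delta)$-rule. To *play* a single arm means to compare it with itself, which gives an uninformative label.

*Proof of Theorem 3.* Let $m=d-1$. It suffices to prove the two terms separately.

**The term $dR/T$.** Let $\varepsilon=\min\{1,10^{-4}mR/T\}$. In context $j\in[m]$, the *default*, *alternative* and *probe* arms have features $\frac\varepsilon2(e_0+e_j)$, $0$ and $-\frac\varepsilon4e_0$.

A *check* of a pair uses $r=O(\ell/\varepsilon^2)$ duels to estimate its reward difference to within $\varepsilon/100$. It raises the alarm if the estimate is below $\varepsilon/16$.

The routine first checks the alternative against the probe. Then, in each context, it plays the default on the first $n_0=\lfloor R/(100\varepsilon)\rfloor$ visits. It checks the default against the alternative on the next $r$ visits, and plays the default thereafter.

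*Safety.* All checks are accurate with probability at least $1-de^{-2\ell}\ge1-e^{-\ell}$. Passing the first check then implies $\theta_0>1/5$. So the default is sub-optimal only where $\theta_j<-1/5$, which happens in at most 25 contexts, and it cannot pass its check there. The regret is at most $25n_0\varepsilon+dr\varepsilon\le R/2$ by (5).

*Hardness.* Let $\theta^\varnothing=e_0/3$ and $\theta^i=\theta^\varnothing-2e_i/3$, with $i$ uniform in $[m]$. The runs under $\theta^i$ and $\theta^\varnothing$ can be coupled to agree until there is an alarm or the check of context $i$ begins.

Under $\theta^\varnothing$, an alarm has probability at most $0.01$, and at most $T/(n_0+1)\le m/100$ contexts begin a check. A policy with gap below $\varepsilon/12$ under $\theta^i$ gives the default mass below $1/2$ in context $i$ and in no other context. The success probability is therefore at most $1/m+0.02<2/3$.

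**The term $d^2R/(\ell T)$.** We may assume $\ell\le\gamma_1d$, since otherwise the first term suffices. Let
$$\varepsilon=\min\Big\{1,\frac{\gamma_2d^2R}{\ell T}\Big\},\qquad p=\frac{C_1\ell}{R\varepsilon}.$$
By (5), $p\le1$. The contexts are the points $x\in\mathcal H=\{\pm m^{-1/2}\}^m$. With $\xi=(1,x)/\sqrt2$, the default has feature $\varepsilon\xi$ and the alternative has feature $0$. Call $\langle\theta,\xi_t\rangle$ the *margin* of round $t$.

In each round, independently with probability $p$, the routine *audits* by comparing the default with the alternative. Otherwise it plays the default.

The alarm uses $J\le(2T+1)^{1024}$ experts. An expert is a list of at most 1024 pairs (round, sign). It keeps a vector $v$, initially zero. In round $t$ it adds $\pm\xi_t/32$ to $v$ for each listed pair $(t,\pm)$. It then *flags* the round if $\langle v,\xi_t\rangle\le1/32$.

Whenever $|\langle v-\theta,\xi_t\rangle|>1/32$, a step of the correct sign lowers $\|v-\theta\|^2$ by more than $1/1024$. So for every $\theta$ and every context sequence, some expert keeps $|\langle v-\theta,\xi_t\rangle|\le1/32$ throughout. This *accurate* expert flags every round with margin at most $0$ and no round with margin above $1/16$.

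Let $\nu=\varepsilon/192$. Let $S_t^e$ be the sum of $\mu(3\varepsilon/32)-y_s$ over the audited rounds $s\le t$ flagged by expert $e$. The alarm is raised when $4\nu S_t^e\ge\log(JT)$ for some $e$.

*Safety.* In a round with margin at most $1/16$, the summand has mean at least $\nu$. By Hoeffding's lemma, such a flagged round multiplies $e^{-4\nu S^e}$ in expectation by at most $1-p+pe^{-2\nu^2}\le e^{-p\nu^2}$.

Let $n_t^e$ count the rounds flagged by $e$. Then $\exp(p\nu^2n_t^e-4\nu S_t^e)$, stopped just before $e$ flags a margin above $1/16$, is a supermartingale. By Ville's inequality, all $J$ of these stay below $Je^{2\ell}$ with probability at least $1-e^{-2\ell}$.

For the accurate expert this gives $p\nu^2n_t^e\le C\ell$ up to the alarm. Hence rounds with nonpositive margin cost at most $C\ell/(p\varepsilon)\le R/4$, for large $C_1$.

The other rounds have regret only when audited. There are at most $2pT$ audits, except with probability $e^{-pT/3}\le e^{-2\ell}$. They cost at most $2pT\varepsilon=2C_1\ell T/R\le R/4$ by (5). So the routine is safe.

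*Hardness.* Let $\theta^u=(1/2,u)/\sqrt2$ with $u$ uniform on $\mathcal H$, so the margin at $x$ is $\frac14+\frac12\langle u,x\rangle$. First disable the alarm, and let $Y$ consist of the transcript and the returned policy.

Flipping one coordinate of $u$ changes each audited reward difference by $\varepsilon/m$. The coordinates are independent, so Fact 1.4 gives
$$I(u;Y)\le\sum_jI(u_j;Y\mid u_{-j})\le m\cdot pT\cdot\frac{\varepsilon^2}{8m^2}\le C_1\gamma_2m.$$

Let $F$ be the event that some presented context has margin below $1/8$, or that $\Delta_{\theta^u}(\pi)<\varepsilon/16$. If one policy has gap below $\varepsilon/16$ for both $u$ and $u'$, then inspecting the context $-u$ shows $\langle u,u'\rangle>1/3$. By Hoeffding's inequality, $F$ would thus have probability at most $(T+1)e^{-m/32}$ if $u$ and $Y$ were independent. Fano's inequality gives, for small $\gamma_1$ and $\gamma_2$,
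$$\mathbb P(F)\le\frac{I(u;Y)+\log2}{m/32-\log(T+1)}\le\frac12.$$

While all margins are at least $1/8$, the summands have mean at most $-\nu$, so each $e^{4\nu S_t^e}$ is a supermartingale. An alarm during this period has probability at most $1/T$. With the alarm enabled, the probability of a gap below $\varepsilon/16$ is therefore at most $1/2+1/T<2/3$. ∎

*Proof of Theorem 4.* Let
$$m=d-2,\quad k=\lceil11\ell\rceil,\quad\alpha=2\sqrt{\frac{\log T}{m}}\le\frac18,\quad\sigma=\min\Big\{1,\frac{NR}{200T\alpha}\Big\}.$$

*The instance.* There is a multiset $\mathcal G\subset\{\pm d^{-1/2}\}^d$ of size $O(d^2)$ whose uniformly random element has 4-wise independent uniform signs (Alon et al., 1986). By the Paley–Zygmund inequality, for every $v$,
$$\mathbb P_{g\sim\mathcal G}\Big(|\langle v,g\rangle|\ge\frac{\|v\|}{2\sqrt d}\Big)\ge\frac3{16}.\tag{6}$$
For independent $g_1,\dots,g_k\sim\mathcal G$, let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the span of their restrictions to the last $m$ coordinates. Fix $x_1,\dots,x_N\in\{\pm m^{-1/2}\}^m$ with
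$$|\langle x_i,x_j\rangle|\le\tfrac14\quad(i\ne j),\qquad\frac1N\sum_i\mathbb E\|\Pi x_i\|^2\le\frac{2k}m.$$
Such vectors exist. A random choice violates the first condition with probability at most $N^2e^{-m/32}<1/2$, and the second with probability at most $1/2$.

In context $j$, the default has feature $\frac\sigma4(0,1,-x_j)$ and the alternative has feature $0$. The probes have features $b=(-1/4,0,0)$ and $b+g/16$ for $g\in\mathcal G$.

*The rules.* Call $w\in\mathbb R^m$ *regular* if $\|w\|\le1/2$ and $|\langle w,x_j\rangle|\le\alpha/4$ for all $j$. For regular $w$, the guess
$$\theta^{i,w}=(1/2,\ \alpha,\ 2\alpha x_i+w)$$
lies in $\Theta$. Under it, the default has reward at least $\sigma\alpha/16$ in contexts $j\ne i$, and reward in $[-5\sigma\alpha/16,-3\sigma\alpha/16]$ in context $i$.

Routine $(i,w)$ draws $g_1,\dots,g_k$ and uses the probes to estimate each $\langle\theta,g_l\rangle$ to within $\alpha/(40\sqrt d)$. This takes $O(\ell^2d/\alpha^2)\le d^4/8\le R/8$ rounds. It raises the alarm if some estimate differs from $\langle\theta^{i,w},g_l\rangle$ by more than $\alpha/(40\sqrt d)$.

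Afterwards it plays the default, except that in context $i$ it switches to the alternative after $n_0=\lfloor R/(2\sigma\alpha)\rfloor$ visits.

*Safety.* Suppose $\|\theta-\theta^{i,w}\|>\alpha/8$. By (6), some $g_l$ has $|\langle\theta-\theta^{i,w},g_l\rangle|>\alpha/(16\sqrt d)$, except with probability $e^{-2\ell}$. So the alarm is raised with probability at least $1-(k+1)e^{-2\ell}\ge1-e^{-\ell}$.

Suppose instead that $\|\theta-\theta^{i,w}\|\le\alpha/8$. Then all probes have negative reward. The default has positive reward in contexts $j\ne i$, and reward in $[-\sigma\alpha/2,0)$ in context $i$. The regret is at most $R/8+n_0\sigma\alpha/2\le R/2$.

*Hardness.* Draw $i$ uniformly and $w$ from the Gaussian distribution with mean zero and covariance $I/(16m)$. Then $w$ is irregular with probability at most $1/m+2/T\le0.03$. Let the true parameter be $\theta^{i,w}$, and use routine $(i,w)$.

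Consider the idealized run that, after probing, never raises the alarm and always plays the default. It is defined for every $w$. For regular $w$, it agrees with the real run unless an estimate is inaccurate, which has probability at most $0.01$, or context $i$ is visited more than $n_0$ times.

Given $g_1,\dots,g_k$, the idealized run depends on $(i,w)$ only through $\Pi(2\alpha x_i+w)$. The KL divergence of this Gaussian vector from $\Pi w$, averaged over $i$ and the $g_l$, is
$$32m\alpha^2\,\mathbb E\|\Pi x_i\|^2\le\frac{256\,k\log T}{m}\le2\cdot10^{-4},$$
provided $\gamma$ is small. By Pinsker's inequality, at a cost of $0.01$ in probability we may treat $i$ as independent of the idealized transcript and the returned policy.

Under independence, context $i$ is visited more than $n_0$ times with probability at most $T/(N(n_0+1))\le0.01$. A gap below $\sigma\alpha/32$ requires $i$ to be the only context in which the default has mass below $1/2$. Under independence this has probability at most $1/N$.

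Hence, with probability at least $1-1/N-0.06>1/3$, the vector $w$ is regular and the real run has gap at least
$$\frac{\sigma\alpha}{32}\ge\gamma\min\Big\{\frac1{\sqrt d},\frac{NR}T\Big\}.$$
Some regular pair $(i,w)$ therefore has the required property. ∎
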